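# A Short Proof of Existence and Exact Multiplicity for an Integro-Differential Equation Model of Cell Polarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao, Brunel, Yang and Cui (2016) describe the steady distribution of the signaling protein ROP1 on a pollen tube by an Integro-Differential Equation (IDE). Their main theorem says that every positive solution is a rescaled copy of one profile, and that an explicit discriminant decides whether there are two solutions, one or none. We give a short, self-contained proof for every exponent $\alpha>1$, on bounded intervals and on the whole line. Substituting the equation into its own energy removes both the nonlinear and the nonlocal term and leaves a homogeneous quadratic identity. On a bounded interval, the second derivative test applied to this identity shows that any two solutions are proportional. Existence follows from the intermediate value theorem. No elliptic theory and no time map is needed.

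## 1. Introduction

A pollen tube elongates only at its tip. The site of growth is marked by a cap of active ROP1 on the membrane, which is shaped by positive feedback, negative feedback and lateral diffusion. Altschuler et al. (2008) modeled polarization by positive feedback in yeast. Xiao et al. (2016) combined all three mechanisms in an IDE and estimated the two feedback rates from data. Their statistical model rests on a classification of the positive solutions of this IDE.

The difficulty in that classification is the existence and uniqueness of a positive solution of $u''=u-u^\alpha$ with Dirichlet conditions. Xiao et al. obtain existence from the theory of superlinear elliptic equations (see Lions, 1982) and symmetry from Gidas, Ni and Nirenberg (1979). For the whole line they refer to Cazenave and Haraux (1998). Uniqueness on a bounded interval is attributed to classical theory; for even solutions it is a special case of the theorem of Kwong (1989).

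The simplest self-contained route we know in earlier work is the time map method (Laetsch, 1970; Schaaf, 1990). One first shows that every solution is symmetric and monotone on each side of its peak. The half-length of the interval is then written as a singular integral depending on the height of the peak. One proves that this integral converges, that it is continuous and monotone in the height, and that it has the right limits at both ends of its range. Finally, the solution is rebuilt by inversion and reflection.

In this paper we avoid that integral. Every positive solution of the IDE satisfies, after a change of length scale,

$$
u'^2-\frac{2}{\alpha+1}\,uu''-\frac{\alpha-1}{\alpha+1}\,u^2=\text{constant},
$$

whatever the value or sign of the nonlocal term. On a bounded interval, we scale two solutions so that their constants agree and examine the maximum of their quotient. This shows at once that the scaled solutions coincide, and symmetry plays no part in the argument. For existence we shoot from the peak, which needs only continuity.

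Several ingredients are borrowed. The model, the discriminant and the reduction to a scalar equation are due to Xiao et al. A similar reduction is standard for Kirchhoff equations (Alves, Corrêa and Ma, 2005; Shibata, 2021). Shooting is classical (Berestycki, Lions and Peletier, 1981). Quotients of solutions are a familiar tool for sublinear problems (Brezis and Oswald, 1986), and Shioji and Watanabe (2013) combine them with Pohozaev functions in superlinear problems. Our contribution is the direct comparison argument based on the identity above, which we have not found in the literature.

Section 2 states the model. Section 3 gives the theorem and its consequence for the feedback rates, and Section 4 is a brief discussion. All proofs are in the Appendix.

## 2. The Integro-Differential Equation Model

Let $D,k_{nf},k_{pf},R_{tot}>0$, $\alpha>1$ and $L_0\in(0,\infty]$. Here $D$ is the diffusion rate, $k_{nf}$ and $k_{pf}$ are the negative and positive feedback rates, and $R_{tot}$ is the total amount of ROP1. The steady intensity $R$ satisfies

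$$
-DR''=-k_{nf}R+k_{pf}R^\alpha\left(1-\frac{1}{R_{tot}}\int_{-L_0}^{L_0}R\,dx\right),\qquad R(\pm L_0)=0. \tag{1}
$$

We study it through the local problem

$$
u''=u-a\,u^\alpha\quad\text{on }(-c,c),\qquad u(\pm c)=0, \tag{2}
$$

where $c\in(0,\infty]$ and $a$ is any real number. A *positive solution* of either problem is $C^2$ and positive on the open interval, and tends to $0$ at both ends. For (1) it must also be integrable.

Put $\mu=\sqrt{k_{nf}/D}$ and $u(x)=R(x/\mu)$, and write $\|u\|_1=\int_{-c}^c u\,dx$. By substitution, $R$ solves (1) if and only if $u$ solves (2) with

$$
c=\mu L_0,\qquad a=\frac{k_{pf}}{k_{nf}}\left(1-\frac{\|u\|_1}{\mu R_{tot}}\right). \tag{3}
$$

On the whole line both problems are invariant under translation. In that case, all statements about the form, uniqueness and number of solutions are necessarily understood up to translation.

## 3. Identifiability Analysis

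### 3.1 Existence, Form and Number of Solutions

**Lemma 1.** *For each $c\in(0,\infty]$, problem (2) with $a=1$ has an even, integrable, positive solution $\sigma_0$. It is strictly increasing on $(-c,0]$ and strictly decreasing on $[0,c)$, and $\sigma_0(0)>1$.*

**Lemma 2.** *For each real $a$, the positive solutions of (2) are exactly the functions $\lambda\sigma_0$ with $\lambda>0$ and $\lambda^{1-\alpha}=a$. In particular, $\sigma_0$ is the only positive solution for $a=1$.*

Now take $\sigma_0$ with $c=\mu L_0$, and define the discriminant

$$
\Lambda=\frac{k_{nf}}{k_{pf}}-\frac1\alpha\left(\frac{\alpha-1}{\alpha}\,\frac{\mu R_{tot}}{\|\sigma_0\|_1}\right)^{\alpha-1}.
$$

**Theorem 1** (Xiao et al., 2016).

**Sufficient Condition.** *For $\lambda>0$, the function $R_{\lambda,\mu}(x)=\lambda\sigma_0(\mu x)$ solves (1) if and only if*

$$
h(\lambda):=\lambda^{\alpha-1}\left(1-\frac{\lambda\|\sigma_0\|_1}{\mu R_{tot}}\right)=\frac{k_{nf}}{k_{pf}}. \tag{4}
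$$

*This equation has exactly two positive roots if $\Lambda<0$, one if $\Lambda=0$, and none if $\Lambda>0$.*

**Necessary Condition.** *Every positive solution of (1) equals $R_{\lambda,\mu}$ for some $\lambda>0$.*

*Hence (1) has exactly two, one or no positive solutions according as $\Lambda<0$, $\Lambda=0$ or $\Lambda>0$.*

**Remark 1.** By Lemma 1, each solution $R_{\lambda,\mu}$ is even and has a single peak, of height $R_{\lambda,\mu}(0)>\lambda$.

**Remark 2.** Replacing the bracket in (1) by a constant $\lambda'>0$ gives (2) with $a=\lambda'k_{pf}/k_{nf}$. By Lemma 2, the unique positive solution is then $(\lambda'k_{pf}/k_{nf})^{1/(1-\alpha)}\sigma_0(\mu x)$. This recovers Lemma 2 of Xiao et al.

### 3.2 Identifiability of the Feedback Rates

The identifiability and reparametrization results of Xiao et al. follow quickly. Here $D,R_{tot},\alpha$ and $L_0$ are fixed.

**Corollary 1.** *A positive solution of (1) determines $k_{nf}$ and $k_{pf}$. Given any $\lambda,\mu>0$, take $\sigma_0$ with $c=\mu L_0$. Then $\lambda\sigma_0(\mu x)$ solves (1) for some positive rates if and only if $\mu R_{tot}-\lambda\|\sigma_0\|_1>0$. The rates are $k_{nf}=D\mu^2$ and $k_{pf}=D\mu^2/h(\lambda)$.*

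## 4. Discussion

It may be surprising that a comparison argument works for a superlinear equation. To see why it does, let $E\ge0$ be the constant in the identity of Section 1, and put $\beta=(\alpha-1)/2$ and $w=u^{-\beta}$. The identity becomes

$$
w''=\beta^2w+\beta(\beta+1)E\,w^{1+2/\beta},\qquad w(\pm c)=+\infty.
$$

The right side is increasing in $w$. This is therefore a boundary blow-up problem of the kind for which comparison of quotients is standard (Bandle and Marcus, 1992). The proofs below work directly with $u$ and do not use this transformation.

We have treated only the deterministic theorem, and not the asymptotic theory of the estimators. For applications to estimation, note that $\sigma_0$ depends on $\mu$ through $c=\mu L_0$ when $L_0$ is finite.

## Appendix: Proofs

Beyond calculus, we use only the basic theorem on initial value problems (Hartman, 1964, Chapters II and V). If $f(\delta,V)$ is $C^1$, then $V''=f(\delta,V)$ with given initial data has a unique maximal solution. This solution is continuous in $(\delta,x)$, and it extends as long as $(V,V')$ remains bounded.

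### A.1 A Homogeneous First Integral

Let $u$ be a positive solution of (2). Differentiation shows that

$$
E[u]=u'^2-u^2+\frac{2a}{\alpha+1}u^{\alpha+1} \tag{5}
$$

is constant. Since $u\to0$ at both ends, $u'^2\to E[u]$ there, and so $E[u]\ge0$. Substituting $au^\alpha=u-u''$ into (5) eliminates $a$:

$$
E[u]=u'^2-\frac{2}{\alpha+1}\,uu''-\frac{\alpha-1}{\alpha+1}\,u^2. \tag{6}
$$

We record two facts.

**(i) Scaling.** For $t>0$, the function $tu$ solves (2) with coefficient $at^{1-\alpha}$, and $E[tu]=t^2E[u]$.

**(ii) Single peak.** By (6) and $E[u]\ge0$, we have $u''<0$ at every critical point. Two critical points would enclose a local minimum, so the only critical point is the maximum. Thus $u'>0$ to its left and $u'<0$ to its right.

### A.2 Proof of Lemma 1

It suffices to construct an even, integrable, positive solution. Monotonicity then follows from (ii), and $0>\sigma_0''(0)=\sigma_0(0)-\sigma_0(0)^\alpha$ gives $\sigma_0(0)>1$.

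*Case $c=\infty$.* With $\beta=(\alpha-1)/2$, take the classical soliton

$$
\sigma_0(x)=\big((1+\beta)\operatorname{sech}^2\beta x\big)^{1/(\alpha-1)}.
$$

It decays exponentially. Also $\sigma_0'/\sigma_0=-\tanh\beta x$, so $\sigma_0''/\sigma_0=1-(1+\beta)\operatorname{sech}^2\beta x=1-\sigma_0^{\alpha-1}$.

*Case $c<\infty$.* Write $V_+=\max(V,0)$. For $0\le\delta\le1$, let $V_\delta$ solve

$$
V''=\delta^2V-V_+^\alpha,\qquad V(0)=1,\quad V'(0)=0.
$$

The right side is $C^1$ because $\alpha>1$. The quantity $V'^2-\delta^2V^2+\frac{2}{\alpha+1}V_+^{\alpha+1}$ is constant and less than $1$, so $|V'|\le1+|V|$. Hence $V_\delta$ exists on all of $\mathbb R$, and it is even by uniqueness. Consider the continuous function

$$
m(\delta)=\min_{|x|\le c}V_\delta(x/\delta),\qquad 0<\delta\le1.
$$

Since $V_1\equiv1$, we have $m(1)=1$. Since $V_0$ is concave and nonconstant, $V_0(X)<0$ for some $X>0$. For small $\delta>0$ we then have $V_\delta(X)<0$ and $\delta X\le c$, so $m(\delta)<0$. Therefore $m(\delta)=0$ for some $\delta\in(0,1)$.

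For this $\delta$, the even function $v(x)=V_\delta(x/\delta)$ has minimum $0$ on $[-c,c]$. At an interior zero we would have $v=v'=0$, forcing $v\equiv0$, whereas $v(0)=1$. So $v>0$ on $(-c,c)$ and $v(\pm c)=0$. Thus $v$ solves (2) with $a=\delta^{-2}$, and by (i) we may take $\sigma_0=\delta^{-2/(\alpha-1)}v$. ∎

### A.3 Proof of Lemma 2

By (i), $\lambda\sigma_0$ solves (2) exactly when $a=\lambda^{1-\alpha}$. It remains to show that any two positive solutions $u,v$ of (2), *possibly with different coefficients*, are proportional.

*Case $c<\infty$.* First, $E[u]>0$. Otherwise (5) would make $(\log u)'=u'/u$ bounded, and $\log u$ could not tend to $-\infty$ at the finite point $c$. Likewise $E[v]>0$.

By (i), we may multiply $u$ and $v$ by constants so that $E[u]=E[v]=1$. By (ii), both derivatives then tend to $1$ at $-c$ and to $-1$ at $c$. L'Hôpital's rule gives $u/v\to1$ at both ends.

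Suppose that $u>v$ somewhere. Then $u/v$ attains a maximum $t>1$ at an interior point. At that point $u-tv$ attains its maximum $0$, so

$$
u=tv,\qquad u'=tv',\qquad u''\le tv''.
$$

Evaluating (6) there gives

$$
1=E[u]\ge t^2E[v]=t^2>1,
$$

a contradiction. Hence $u\le v$. Exchanging $u$ and $v$ gives $u=v$.

*Case $c=\infty$.* Since $u$ is bounded and $u'^2\to E[u]$, we have $E[u]=0$. Translate the peak of $u$ to $0$. Then (5) gives $a\,u(0)^{\alpha-1}=(\alpha+1)/2$, so $y=u/u(0)$ solves

$$
y''=y-\tfrac{\alpha+1}{2}\,y^\alpha,\qquad y(0)=1,\quad y'(0)=0.
$$

After its own translation, $v/v(0)$ solves the same initial value problem, so it equals $y$. ∎

### A.4 Proof of the Sufficient Condition

The function $\lambda\sigma_0$ solves (2) exactly when $a=\lambda^{1-\alpha}$. By (3), $R_{\lambda,\mu}$ therefore solves (1) if and only if

$$
\lambda^{1-\alpha}=\frac{k_{pf}}{k_{nf}}\left(1-\frac{\lambda\|\sigma_0\|_1}{\mu R_{tot}}\right),
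$$

which is (4). Put $\lambda_c=\frac{\alpha-1}{\alpha}\,\mu R_{tot}/\|\sigma_0\|_1$. Then

$$
h'(\lambda)=(\alpha-1)\lambda^{\alpha-2}(1-\lambda/\lambda_c).
$$

So $h$ increases strictly from $0$ to $h(\lambda_c)=\lambda_c^{\alpha-1}/\alpha$, and then decreases strictly to $-\infty$. Since $k_{nf}/k_{pf}>0$ and $\Lambda=k_{nf}/k_{pf}-h(\lambda_c)$, the number of roots is as stated. ∎

### A.5 Proof of the Necessary Condition

If $R$ is a positive solution of (1), then $R(x/\mu)$ solves (2) with the real coefficient given by (3). By Lemma 2, it equals $\lambda\sigma_0$ for some $\lambda>0$. Distinct roots of (4) give solutions of distinct heights, which completes the proof of Theorem 1. ∎

### A.6 Proof of Corollary 1

If $R$ is a positive solution of (1), then $DR''/R\to k_{nf}$ as $x\to L_0$. So $R$ determines $k_{nf}$, hence $\mu$ and $\sigma_0$, hence $\lambda=\max R/\sigma_0(0)$, and finally $k_{pf}$ by (4).

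Now let $\lambda,\mu>0$ be given and put $R(x)=\lambda\sigma_0(\mu x)$. Then $R''/R\to\mu^2$ as $x\to L_0$, so (1) forces $k_{nf}=D\mu^2$. With this value, (4) holds for some $k_{pf}>0$ exactly when $h(\lambda)>0$, that is, when $\lambda\|\sigma_0\|_1<\mu R_{tot}$. In that case $k_{pf}=D\mu^2/h(\lambda)$. ∎
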